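# Worst Cases Lie Near Extreme Points in Two-stage Robust Optimization with Mixed Integer Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear two-stage robust optimization with mixed integer recourse, integer constraint matrices and bounded right-hand side uncertainty. The usual reduction to the extreme points of the uncertainty polytope assumes a quasiconvex recourse cost, and it can fail even when that cost is monotone. We ask how far from the extreme points one must look when the assumption is dropped. Let $q$ be the number of uncertain parameters, $N$ the total number of uncertain parameters and recourse variables, and $\Delta$ the largest subdeterminant of the combined recourse and uncertainty constraints. If the recourse problem is bounded below, every scenario is matched or exceeded in cost by one within distance $3q(q+1)N^2\Delta^2$ of an extreme point. This radius is independent of the costs, the right-hand sides and the first-stage decision. The exponent 2 of $\Delta$ is optimal, whereas single-level proximity is linear in $\Delta$. For integer costs, we also show that taking the worst case over one fixed polytope makes the recourse cost exactly quasiconvex. The radius of that polytope is polynomial in $N$ and in the subdeterminants of the recourse matrix with the cost row appended.

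Key words: two-stage robust optimization, mixed integer recourse, proximity, quasiconvexity, bi-level program

## 1 Introduction

Two-stage robust optimization (RO) selects a first-stage decision whose cost, after the best recourse action, is smallest in the worst scenario (Ben-Tal et al. 2004). With $\theta(y,u)$ denoting the optimal recourse cost of decision $y$ in scenario $u$, the model is

$$\inf_{y\in\mathbb Y}\; cy+\sup_{u\in\mathbb U}\theta(y,u).\tag{1}$$

When the recourse problem is a linear program (LP) with an uncertain right-hand side, $\theta$ is convex in $u$. The extreme points of a polytope $\mathbb U$ then contain a worst case, which is why column-and-constraint generation is finite (Zeng and Zhao 2013).

Zhao and Zeng (2012) extend that method to mixed integer programming (MIP) recourse through a nested algorithm. Following Takeda et al. (2008), they keep the extreme point reduction by assuming that $\theta$ is quasiconvex in $u$, and they list monotonicity as a sufficient condition. Monotonicity suffices for one uncertain parameter, but not for two. This leaves a natural question: *without quasiconvexity, how far from the extreme points can the worst cases be?*

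The single-level analogue is classical. A feasible and bounded integer program with $N$ variables and subdeterminants at most $\Delta$ has an optimal solution within distance $N\Delta$ of any LP optimum (Cook et al. 1986; see Paat et al. 2018 for MIP). Sankaranarayanan and Vatsalya (2024) apply this bound to the follower of a bi-level program to obtain approximation guarantees. It controls the recourse action in a given scenario, but it does not locate an exactly worst scenario. Algorithms for the related forall-exist problem work with a fixed number of variables (Kannan 1990, Eisenbrand and Shmonin 2008) or of constraints (Bach et al. 2024).

The closest results concern *periodic convexity*. Integer cones and value functions of pure integer programs become convex when the right-hand side is restricted to a residue class of a suitable modulus (Cslovjecsek et al. 2024, Eisenbrand and Rothvoss 2025, Ligthart 2026). For pure integer recourse, one can deduce from this that some radius independent of the right-hand sides exists. However, a modulus that serves all right-hand sides cannot be bounded by a polynomial in $N$ and $\Delta$ (Remark 1). We obtain a polynomial radius by choosing a separate step length at each scenario. We are not aware of an earlier polynomial bound.

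For integer constraint matrices and recourse problems that are bounded below, our contributions are: (i) a radius $3q(q+1)N^2\Delta^2$ for MIP recourse with arbitrary real costs and right-hand sides; (ii) instances with $q=1$ and $N=6$ that need a radius of order $\Delta^2$; (iii) for integer costs, a polytope of perturbations over which the worst-case cost is exactly quasiconvex. The first result also gives iteration bounds that do not depend on the size of $\mathbb U$, for the inner level of the nested algorithm under its usual assumptions and lexicographic tie-breaking, and for the outer level when $u$ is integer. The third is a worst-case counterpart of the approximate convexity of expected MIP recourse costs (Romeijnders et al. 2016).

Section 2 gives the model, the main statements and the lower bound. Section 3 proves the positive results. Section 4 illustrates them on a rostering problem, and Section 5 concludes.

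## 2 Two-stage Robust Optimization without Quasiconvexity

We consider (1) with

$$\theta(y,u)=\inf\{dx+gz:\ Ex+Gz\ge f-Ru-Dy,\ Tz\ge v,\ x\in\mathbb R^p_+,\ z\in\mathbb Z^n_+\},\tag{2}$$

where $n\ge1$ and an infeasible problem has value $+\infty$. Formula (2) defines $\theta(y,u)$ for all $u\in\mathbb R^q$. Let $\bar{\mathbb U}=\{u\in\mathbb R^q_+:Hu\le a\}$ be a polytope with $V$ extreme points. The uncertainty set $\mathbb U\neq\emptyset$ consists of the points of $\bar{\mathbb U}$ that are integer in a given, possibly empty, set of coordinates.

We make two standing assumptions. First, $E,G,R,T,H$ are integer matrices, which for rational data is a matter of scaling rows. All other data may be real. Second, the LP relaxation of (2) is never unbounded below. The variables $z$ may be unbounded, and (2) may be infeasible.

Put $N=p+n+q$, and let $\Delta\ge1$ be the largest absolute subdeterminant of the matrix $B$ obtained by stacking

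$$\begin{pmatrix}E&G&R\\0&T&0\\0&0&H\end{pmatrix}\quad\text{and}\quad I_N.\tag{3}$$

Extreme points alone are not sufficient. For example, take

$$\theta(u)=\min\{z_1+z_2+2x_1+2x_2:\ z+x\ge u,\ x\in\mathbb R^2_+,\ z\in\mathbb Z^2_+\}$$

on $\{u\ge0:u_1+u_2\le1\}$. This function is continuous and non-decreasing. It is at most 1 at the extreme points, while $\theta(\tfrac12,\tfrac12)=2$.

Our main result says that a bounded neighborhood of the extreme points is always sufficient. Define

$$\rho=3q(q+1)N^2\Delta^2,\qquad \mathbb U_\rho=\{u\in\mathbb U:\ \|u-\bar u\|_\infty\le\rho\text{ for some extreme point }\bar u\text{ of }\bar{\mathbb U}\}.$$

**Proposition 1.** *Under the standing assumptions, for every $y$ and every $u^0\in\mathbb U$ there is $w\in\mathbb U_\rho$ with $w-u^0\in\mathbb Z^q$ and $\theta(y,w)\ge\theta(y,u^0)$. Hence $\mathbb U$ can be replaced by $\mathbb U_\rho$ in (1), whether or not the supremum is attained.*

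The proof is in Section 3.3. We next show that the square of $\Delta$ is necessary. The instances satisfy the *extended relatively complete recourse* property of Zhao and Zeng (2012): the LP left after fixing $y$, $u$ and $z$ is always feasible and bounded.

**Proposition 2.** *For every odd $s\ge3$ there is an instance with $q=1$, $N=6$, $\Delta\le216s$, bounded $z$ and extended relatively complete recourse, in which worst cases exist and all of them are farther than $s(s-1)/2$ from the extreme points.*

*Proof.* Let $\mathbb U=[s,s^2+1]$, and let $\theta(u)$ be the minimum of $x_1+sx_2+4sx_3$ over $z\in\{0,\dots,s\}^2$ and $x\in\mathbb R^3_+$ subject to

$$\begin{aligned}
x_1&\ge|z_1+z_2-s|,\\
x_2&\ge\max\{1-z_2,\ z_2-s+1\},\\
x_3&\ge\max\{sz_1+z_2-u,\ u-1-sz_1-z_2\}.
\end{aligned}$$

Each line stands for two linear constraints. The column of $z_1$ has entries of size at most $s$, and all other entries are $0$ or $\pm1$. Hadamard's inequality gives $\Delta\le6^3s$.

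For an integer $i\in[s,s^2]$, let $\theta_i$ be the least value of $x_1+sx_2$ when $sz_1+z_2=i$. Then $\theta(u)\le\theta_i$ on $[i,i+1]$.

If $s$ does not divide $i$, then $z_1,z_2\in[1,s-1]$, so $\theta_i\le s-2$. If $i=sj$, then $z$ is $(j,0)$ or $(j-1,s)$, so

$$\theta_{sj}=s+\min\{s-j,\ j-1\}.$$

Thus $\theta_i$ has the unique maximizer $i^*=s(s+1)/2$, and $\theta_{i^*}<2s$.

At $u=i^*+\tfrac12$, every $z$ with $sz_1+z_2\ne i^*$ forces $x_3\ge\tfrac12$ and costs at least $2s$. Hence $\theta(i^*+\tfrac12)=\theta_{i^*}$, and all worst cases lie in $(i^*,i^*+1)$. Finally, $i^*-s=s^2-i^*=s(s-1)/2$. □

Our second positive result recovers quasiconvexity itself. Suppose that $d$ and $g$ are integer. Let $\Delta_c$ be defined like $\Delta$, with the rows $(0\ 0\ H)$ in (3) replaced by the cost row $(d\ g\ 0)$.

**Proposition 3.** *In addition to the standing assumptions, let $d,g$ be integer, and put $r=25q^3N^2\Delta_c^7$. There is a polytope $\mathbb K\subset\mathbb R^q$, depending only on $q,N,\Delta_c$ and lying between the Euclidean balls of radii $r$ and $r+2$ about the origin, such that for every $y$ the function*

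$$\theta^{\mathbb K}(y,w)=\sup_{\delta\in\mathbb K}\theta(y,w+\delta)$$

*is quasiconvex in $w\in\mathbb R^q$. Its sublevel sets are polyhedra, described by integer normals with entries of size at most $\Delta_c$.*

The proof is in Section 3.4.

## 3 Locating the Worst Cases

Fix $y$ and omit it from the notation. Write $\xi=(x,z,u)\in\mathbb R^N$, with $u$-part $\xi_u$ and cost $\kappa(\xi)=dx+gz$. We say that $\xi$ lies *over* $\xi_u$. Let $P\subseteq\mathbb R^N$ be the polyhedron given by the linear constraints of (2), with $u$ free. Let $M$ be the set of points of $P$ with integer $z$-part. Up to sign, every constraint row of $P$ is a row of $B$.

### 3.1 A Review of Conformal Decomposition

Write $e\sqsubseteq\xi$ if every entry of $Be$ lies between $0$ and the corresponding entry of $B\xi$. We use the following observation repeatedly:

$$\text{if }e\sqsubseteq\xi\text{ and both }\zeta\text{ and }\zeta+\xi\text{ satisfy a constraint of }P,\text{ then so does }\zeta+e.\tag{4}$$

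A *circuit* of $B$ is an integer vector $\gamma\neq0$ that spans the kernel of $N-1$ rows of $B$ and satisfies $\|B\gamma\|_\infty\le\Delta$. The next fact is standard (Graver 1975, Cook et al. 1986). It holds for any integer matrix that contains the identity.

**Lemma 1.** *Every $\xi\in\mathbb R^N$ can be written as $\sum_j\alpha_j\gamma^j$, with at most $N$ circuits $\gamma^j$ and $\alpha_j>0$, so that $\sum_j\beta_j\gamma^j\sqsubseteq\xi$ whenever $0\le\beta_j\le\alpha_j$.*

*Proof.* Consider the vectors $\gamma$ for which every nonzero entry of $B\gamma$ has the same sign as that entry of $B\xi$. They form a pointed polyhedral cone containing $\xi$. By Cramer's rule, each extreme ray has an integer generator $\gamma$ for which the entries of $B\gamma$ are zero or, up to sign, subdeterminants of $B$. Carathéodory's theorem completes the proof. □

We combine this with the idea behind the corner relaxation of Gomory (1969): constraints with a large slack can be ignored while rounding. Call a constraint *loose* at $\xi$ if its slack there is at least $\tau:=N\Delta$.

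**Lemma 2.** *Let $\xi\in P$. Let $\zeta\in\mathbb R^N$ have integer $z$-part and $\zeta_u=\xi_u$, and suppose that $\zeta$ satisfies all constraints that are not loose at $\xi$. Then there is $e\sqsubseteq\xi-\zeta$ with $e_u=0$, $\|Be\|_\infty\le\tau$ and $\xi-e\in M$.*

*Proof.* Decompose $\xi-\zeta=\sum_j\alpha_j\gamma^j$ by Lemma 1 and put $e=\sum_j(\alpha_j-\lfloor\alpha_j\rfloor)\gamma^j$. Then $\|Be\|_\infty\le\tau$ and $e\sqsubseteq\xi-\zeta$. Since $B$ contains the identity, $e_u=0$.

The point $\xi-e=\zeta+\sum_j\lfloor\alpha_j\rfloor\gamma^j$ has integer $z$-part. It satisfies the loose constraints because $\|Be\|_\infty\le\tau$, and the others by (4). □

### 3.2 A Three-point Inequality

We now show that $\theta$ satisfies a midpoint inequality at every scenario, with a short step that may depend on the scenario. Exchange arguments for midpoint convexity with a common modulus appear in recent work on block-structured programs (Jansen et al. 2026; see also Koutecký et al. 2026). The new element here is the choice of the step. We take it from the *cheapest* LP solution that has room to move in the given direction.

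**Proposition 4.** *Let $w\in\mathbb R^q$, and let $L\subseteq\mathbb R^q$ be the line spanned by a circuit of $\binom{H}{I_q}$. There is a nonzero $h\in L\cap\mathbb Z^q$ with $\|h\|_\infty\le3N^2\Delta^2$ such that, if $P$ has points over both $w+h$ and $w-h$, then:*

*(a) $\theta(w)=+\infty$ implies $\theta(w+h)=\theta(w-h)=+\infty$;*

*(b) $2\theta(w)\le\theta(w+h)+\theta(w-h)$.*

*Proof.* Choose $\omega\in L$ with $\|\omega\|_\infty=1$. Every integer vector in $L$ is an integer multiple of $\omega$. Call $\gamma\in\mathbb Z^N$ a *move of length $s$* if $\|B\gamma\|_\infty\le\Delta$ and $\gamma_u=s\omega$ with $s>0$. There are finitely many moves, and their lengths belong to $\{1,\dots,\Delta\}$. Define

$$X=\{\xi:\ \xi_u=w,\text{ and both points }\xi\pm\tau\gamma\text{ lie in }P\text{ for some move }\gamma\}.$$

This is a finite union of polyhedra contained in $P$, and $\kappa$ is bounded below on it.

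If $X\ne\emptyset$, let $\xi^*$ minimize $\kappa$ on $X$. Let $\gamma^*$ be a move with $\xi^*\pm\tau\gamma^*\in P$, and let $s$ be its length. If $X=\emptyset$, take any $s\in\{1,\dots,\Delta\}$ for which $s\omega$ is integer. In both cases, let $k$ be the least multiple of $s$ with $k\ge2N^2\Delta^2$, and put $h=k\omega$. This is an integer vector with $\|h\|_\infty\le3N^2\Delta^2$.

*Claim: Let $\zeta^\pm\in P$ lie over $w\pm h$, and let $\zeta^0$ be their midpoint. If $e_u=0$, $\|Be\|_\infty\le\tau$ and $\zeta^0+e\in P$, then $\zeta^0+e\in X$.*

To see this, use Lemma 1 to write

$$\zeta^+-\zeta^-=\sum_j\alpha_j\gamma^j.\tag{5}$$

The rows that define $L$ are rows of $B$. They vanish on the left side of (5), so they vanish on every $\gamma^j$. The sign conditions then give $\gamma^j_u=s_j\omega$ with $s_j\in\{0,\dots,\Delta\}$.

Since $\sum_j\alpha_js_j=2k\ge4N^2\Delta^2$, some index $j$ has $s_j\ge1$ and $\alpha_j\ge4\tau$. This $\gamma^j$ is a move, and $\zeta^0\pm2\tau\gamma^j\in P$ by (4). So a constraint with row $b$ has slack at least $2\tau|b\gamma^j|$ at $\zeta^0$.

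If $b\gamma^j\ne0$, then $|b\gamma^j|\ge1$, and the slack at $\zeta^0+e$ is at least $2\tau|b\gamma^j|-\tau\ge\tau|b\gamma^j|$. If $b\gamma^j=0$, the slack at $\zeta^0+e$ is nonnegative by hypothesis. Hence $\zeta^0+e\pm\tau\gamma^j\in P$, which proves the claim.

Assume now that $P$ has points over $w\pm h$. The claim with $e=0$ gives $X\ne\emptyset$, so $\xi^*$ and $\gamma^*$ are defined. Because $\xi^*\pm\tau\gamma^*\in P$ and the rows are integer,

$$\text{the row of any constraint that is not loose at }\xi^*\text{ vanishes on }\gamma^*.\tag{6}$$

(a) Suppose that $\zeta\in M$ lies over $w+h$. By (6), Lemma 2 applies to $\xi^*$ and $\zeta-(k/s)\gamma^*$. It gives a point of $M$ over $w$. The case of $w-h$ is symmetric.

(b) We may assume that both terms on the right are finite. Take any $\zeta^\pm\in M$ over $w\pm h$, with midpoint $\zeta^0$ and decomposition (5). Put

$$n_j=s\left\lfloor\frac{\alpha_j}{2s}\right\rfloor,\qquad\zeta'=\zeta^-+\sum_jn_j\gamma^j,\qquad\zeta''=\zeta^+-\sum_jn_j\gamma^j.$$

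Then $\zeta',\zeta''\in M$ by (4), and their midpoint is $\zeta^0$. The number

$$k-\sum_jn_js_j=\sum_j\left(\frac{\alpha_j}{2}-n_j\right)s_j$$

is a multiple of $s$ and lies in $[0,s\tau]$. Write it as $ts$, with an integer $t\in[0,\tau]$. Then $\zeta'+t\gamma^*$ and $\zeta''-t\gamma^*$ both lie over $w$.

By (6), Lemma 2 applies to $\xi^*$ and each of these two points. It yields vectors

$$e'\sqsubseteq(\xi^*-t\gamma^*)-\zeta',\qquad e''\sqsubseteq(\xi^*+t\gamma^*)-\zeta''$$

with zero $u$-parts and $\|Be'\|_\infty,\|Be''\|_\infty\le\tau$, such that $\xi^*-e'$ and $\xi^*-e''$ are points of $M$ over $w$.

Since $t\le\tau$, we have $\xi^*\pm t\gamma^*\in P$. So (4) gives $\zeta'+e'\in P$ and $\zeta''+e''\in P$. With $e=(e'+e'')/2$, it follows that $\zeta^0+e\in P$, and the claim gives $\zeta^0+e\in X$. The minimality of $\xi^*$ now implies $\kappa(\xi^*)\le\kappa(\zeta^0)+\kappa(e)$. Therefore

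$$2\theta(w)\le\kappa(\xi^*-e')+\kappa(\xi^*-e'')=2\kappa(\xi^*)-2\kappa(e)\le\kappa(\zeta^+)+\kappa(\zeta^-).$$

Taking the infimum over $\zeta^\pm$ proves (b). □

### 3.3 Restricting the Nested Algorithm to $\mathbb U_\rho$

*Proof of Proposition 1.* The set $F=\bar{\mathbb U}\cap(u^0+\mathbb Z^q)$ is a finite subset of $\mathbb U$. We select a maximizer $w$ of $\theta$ on $F$ as follows.

- *Case 1: the LP relaxation of (2) is infeasible at some point of $F$.* The scenarios at which it is feasible form a convex set. So it is infeasible at some extreme point $w$ of $\operatorname{conv}F$, and $\theta(w)=+\infty$.
- *Case 2: the LP relaxation is feasible throughout $F$.* Let $w$ be an extreme point of the convex hull of the maximizers of $\theta$ on $F$.

Suppose that $w\notin\mathbb U_\rho$. Write $w$ as a convex combination of at most $q+1$ extreme points of $\bar{\mathbb U}$. One of them, $\bar u$, has weight at least $1/(q+1)$. Hence

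$$w\pm\frac{\bar u-w}{q+1}\in\bar{\mathbb U}.$$

Apply Lemma 1, for the matrix $\binom{H}{I_q}$, to $(\bar u-w)/(q+1)$. One of the at most $q$ terms, say $\delta$, has

$$\|\delta\|_\infty>\frac{\rho}{q(q+1)}=3N^2\Delta^2.$$

As in (4), $w\pm\delta\in\bar{\mathbb U}$. Let $h$ be given by Proposition 4 for the line spanned by $\delta$. Then $w\pm h\in F$.

In Case 1 this contradicts the choice of $w$. In Case 2, both points $w\pm h$ are maximizers, by part (a) if $\theta(w)=+\infty$ and by part (b) otherwise. This again contradicts the choice of $w$. □

We next apply this result to the algorithm of Zhao and Zeng (2012). Its outer level adds a worst-case scenario to a master problem in each iteration. Its inner level finds that scenario by maintaining a list of integer plans $z$. It maximizes, over the scenarios, the best cost obtainable with a listed plan, and then adds a plan that is optimal at the maximizer. Each level stops no later than when a scenario or plan repeats. By Proposition 1, this maximization can be restricted to $\mathbb U_\rho$.

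**Corollary 1.** *Let the standing assumptions hold, and let the scenarios be restricted to $\mathbb U_\rho$.*

*(i) If all coordinates of $u$ are integer, then (1) has an exact reformulation with at most $V(2\rho+1)^q$ scenarios, and the outer level generates at most that many. For fixed $q$, this number is polynomial in $N$, $\Delta$ and the number of rows of $H$.*

*(ii) Suppose that $z$ is bounded and extended relatively complete recourse holds. If the inner level always adds the lexicographically smallest optimal plan, it generates at most $V\big(\Delta(2q\rho+N)+1\big)^n$ plans.*

*Proof.* Part (i) follows by counting integer points.

For (ii), let $\zeta,\zeta'$ be the selected solutions in two scenarios within distance $\rho$ of the same extreme point. Decompose $\zeta'-\zeta=\sum_j\alpha_j\gamma^j$ by Lemma 1. The terms with $\gamma^j_u\ne0$ have total weight at most $\|\zeta'_u-\zeta_u\|_1\le2q\rho$.

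If $\gamma^j_u=0$ and $\alpha_j\ge1$, then $\zeta+\gamma^j$ and $\zeta'-\gamma^j$ are feasible in their scenarios and have the same total cost as $\zeta$ and $\zeta'$. Both are therefore optimal, and lexicographic minimality forces the $z$-part of $\gamma^j$ to vanish. The remaining terms have total weight at most $N$. So the two plans differ by at most $\Delta(2q\rho+N)$ in each coordinate. □

**Remark 1.** *Polynomial proximity does not extend to the first stage.* Let $\Lambda=\operatorname{lcm}(1,\dots,m)$, which grows exponentially in $m$. Minimize $y\ge1$ with zero recourse cost, with recourse constraints

$$\sum_{s=1}^m sz_s=y,\qquad0\le z\le u,$$

and with $\mathbb U=\{u\ge0:\sum_su_s=m\Lambda\}$. Here $N=2m$. Also $\Delta\le m^2$, since $B$ is totally unimodular apart from the first equation.

The $s$-th extreme point forces $s$ to divide $y$. Conversely, $y=\Lambda$ is feasible because some $u_s$ is at least $\Lambda$. So the optimum is $y=\Lambda$, while with LP recourse it is $y=1$.

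The same recourse problem shows that a modulus of periodic convexity must be divisible by $\Lambda$. When $u$ is a large multiple of the $s$-th unit vector, the feasible values of $y$ are $0,s,2s,\dots$ up to a large bound. Among the multiples of $k$, these are consecutive only if $s$ divides $k$.

### 3.4 Restoring Quasiconvexity

In this section $d,g$ are integer, $B$ contains the cost row in place of $H$, and $\Delta$ stands for $\Delta_c$. Fix a level $\eta$ and add the constraint $\kappa(\xi)\le\eta$ to $P$ and $M$. Lemmas 1 and 2 continue to apply. Let $\bar S$ and $S$ be the projections of $P$ and $M$ onto $u$.

A polyhedron with an integer matrix is a polytope plus a cone with integer generators. Its mixed integer points therefore form a compact set plus a set of integer vectors, and their image under an integer linear map is closed. It follows that finite infima in (2) are attained and that $S=\{u:\theta(u)\le\eta\}$ is closed.

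Write the constraint matrix of $P$ as $W=(W_1\ W_2)$, where $W_2$ holds the columns of $u$. Call $\mu\ne0$ *elementary* if $\mu W_1=0$ and $\mu$ has minimal support with this property. Such a vector has at most $p+n+1\le N$ nonzero entries. By Cramer's rule we may scale it so that $\mu$ and $\mu W_2$ are integer with entries of size at most $\Delta$.

Let $\mathcal N$ be the set of Euclidean unit vectors in the directions of the nonzero integer vectors in $[-\Delta,\Delta]^q$. The extreme rays of $\{\mu\ge0:\mu W_1=0\}$ are elementary. So, when $\bar S\neq\emptyset$, Farkas' lemma gives

$$\bar S=\{u:\ \nu u\le\beta_\nu\text{ for all }\nu\in\mathcal N\},\qquad\beta_\nu\in\mathbb R\cup\{+\infty\}.\tag{7}$$

The next lemma is related to the "deep in the cone" results for integer cones (Aliev and Henk 2010, Cslovjecsek et al. 2024, Bach et al. 2024). Balls are closed and Euclidean, and $\sigma=2qN^2\Delta^3$.

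**Lemma 3.** *Let $L$ be $\mathbb R^q$ or $\nu^\perp$ for some $\nu\in\mathcal N$. Suppose that, within the affine space $u+L$, the set $\bar S$ contains the ball of radius $\sigma$ about $u$, and $S$ contains some ball of radius $q\Delta^2$. Then $u\in S$.*

*Proof.* The case $L=\{0\}$ is trivial. Otherwise, $L$ has a basis of integer vectors $\ell^i$ with $\|\ell^i\|_2\le2\Delta$, each with at most two nonzero entries. Choose $\xi^{i\pm}\in P$ over $u\pm qN^2\Delta^2\ell^i$, and let $\xi^*$ be the average of these at most $2q$ points. It lies over $u$.

Let $J$ index the constraints that are not loose at $\xi^*$. Their slacks at every $\xi^{i\pm}$ lie in $[0,2qN\Delta)$. For an elementary $\mu$ supported on $J$, we get

$$2qN^2\Delta^2\,|\mu W_2\ell^i|=|\mu W(\xi^{i+}-\xi^{i-})|<N\Delta\cdot2qN\Delta.$$

So the integer $\mu W_2\ell^i$ is zero.

These vectors $\mu$ span all solutions of $\mu W_1=0$ supported on $J$. Hence the system $W_J\gamma=0$, $\gamma_u=\ell^i$ is solvable. Clearing the denominator of a basic solution gives an integer $\gamma^i$ with $W_J\gamma^i=0$ and $\gamma^i_u=k_i\ell^i$, where $1\le k_i\le\Delta$.

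Every point of $u+L$ is within $\tfrac12\sum_i\|k_i\ell^i\|_2\le q\Delta^2$ of the set $u+\sum_i\mathbb Z\gamma^i_u$. So some $\zeta\in M$ lies over $u+\sum_im_i\gamma^i_u$ with integers $m_i$. Lemma 2, applied to $\xi^*$ and $\zeta-\sum_im_i\gamma^i$, gives a point of $M$ over $u$. □

*Proof of Proposition 3.* For $i=1,2$, let

$$\mathbb K_i=\{\delta:\ \|\delta\|_2\le r+i,\ \ \nu\delta\le r\text{ for all }\nu\in\mathcal N\}.$$

Let $\mathbb K$ be a polytope with $\mathbb K_1\subseteq\mathbb K\subseteq\mathbb K_2$. One is obtained by imposing the linear constraints on any polytope between the two balls. Note that $\max_{\delta\in\mathbb K}\nu\delta=r$ for every $\nu\in\mathcal N$.

We first observe that

$$\text{if }\|\delta\|_2\le r+2,\text{ then }\nu\delta>r-\sigma\text{ for at most one }\nu\in\mathcal N.\tag{8}$$

Indeed, for such a $\nu$ we have $\|\delta-r\nu\|_2^2<4r+4+2r\sigma\le3r\sigma$, as $\sigma\ge8$. Distinct elements of $\mathcal N$ are at least $1/(q\Delta^2)$ apart, because two independent integer vectors have Gram determinant at least 1. Two such normals would thus give $r/(q\Delta^2)<2\sqrt{3r\sigma}$. This means $r<24q^3N^2\Delta^7$, which is false.

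Let $\Omega=\{w:w+\mathbb K\subseteq S\}$, the sublevel set of $\theta^{\mathbb K}$ at $\eta$. It is closed, and we may assume that it is nonempty.

*Claim: If for every $\nu\in\mathcal N$ some $w^\nu\in\Omega$ satisfies $\nu w^\nu\ge\nu w$, then $w\in\Omega$.*

Since $w^\nu+\mathbb K\subseteq\bar S$, we have $\beta_\nu\ge\nu w^\nu+r\ge\nu w+r$. Take $u=w+\delta$ with $\delta\in\mathbb K$. Then $u\in\bar S$ by (7). Moreover, $\beta_\nu-\nu u<\sigma$ implies $\nu\delta>r-\sigma$, so by (8) this happens for at most one $\nu$.

If it happens for none, Lemma 3 with $L=\mathbb R^q$ gives $u\in S$, because $S$ contains a translate of $\mathbb K$.

If it happens for $\nu$, put $L=\nu^\perp$. Then $\bar S$ contains the ball of radius $\sigma$ about $u$ in $u+L$. The number $t=\nu(u-w^\nu)$ satisfies $0\le r-\sigma<t\le r$. Each point $t\nu+\ell$ with $\ell\in L$ and $\|\ell\|_2\le\sqrt{2r}$ has norm at most $r+1$, and so belongs to $\mathbb K_1$ by (8). After translation by $w^\nu$, these points form a ball in $u+L$ that is contained in $S$. Its radius is $\sqrt{2r}\ge q\Delta^2$. Lemma 3 gives $u\in S$, and the claim is proved.

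Finally, let $w$ satisfy $\nu w\le\sup_{w'\in\Omega}\nu w'$ for all $\nu\in\mathcal N$, and fix $w^0\in\Omega$. For $0<\epsilon<1$, the point $(1-\epsilon)w+\epsilon w^0$ meets the hypothesis of the claim: for each $\nu$, either $w^0$ attains the supremum or this point lies strictly below it. As $\Omega$ is closed, $w\in\Omega$. Thus $\Omega$ is the polyhedron defined by these inequalities. □

The result passes to the first stage when that stage acts by shifting the uncertain parameters, as regular staff offset demand in rostering.

**Corollary 2.** *Under the assumptions of Proposition 3, let $D=RC$ for some matrix $C$. For any nonempty compact $\mathbb U_0\subset\mathbb R^q$, the worst-case recourse cost over $\mathbb U_0+\mathbb K$ is quasiconvex in $y$, with polyhedral sublevel sets.*

*Proof.* We have $\theta(y,u)=\theta(0,u+Cy)$. So the worst-case cost is at most $\eta$ exactly when $Cy+\mathbb U_0$ lies in the polyhedron $\{w:\theta^{\mathbb K}(0,w)\le\eta\}$. This is a finite system of linear inequalities in $y$. □

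## 4 An Illustration: Robust Rostering with Part-time Staff

We compare the original and the restricted inner level on a model that can be analyzed exactly. There are $q$ shifts, with $q$ even, and regular staff cover the nominal demand. In shift $t$, extra demand $u_t$ is met by $z_t$ part-time employees at cost 1 each, or is lost at a penalty of 2 per unit. For an integer budget $\Gamma\ge q$, let $\mathbb U=\{u\in\mathbb R^q_+:\sum_tu_t\le\Gamma\}$ and

$$\theta(u)=\min\Big\{\sum_t(z_t+2x_t):\ z+x\ge u,\ x\ge0,\ z\in\{0,\dots,\Gamma\}^q\Big\}.$$

Here $N=3q$ and $\Delta=1$, so $\rho$ depends only on $q$. The cost of plan $z$ in scenario $u$ is

$$\sum_tu_t+\|u-z\|_1.\tag{9}$$

The extreme points give the value $\Gamma$. The true worst-case cost is $\Gamma+q/2$. It is attained at $(\Gamma-\frac{q-1}2,\frac12,\dots,\frac12)$, whose distance from an extreme point does not depend on $\Gamma$.

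Suppose that the original inner level stops with an absolute tolerance below 1. By (9), every integer point with $\sum_tu_t=\Gamma$ must then be within $\ell_1$-distance $q/2$ of a generated plan. One plan serves at most $(q+1)^q$ such points. Under any tie-breaking, the algorithm therefore generates at least

$$\binom{\Gamma+q-1}{q-1}\Big/(q+1)^q$$

plans. For fixed $q$, this grows like $\Gamma^{q-1}$.

On $\mathbb U_\rho$, every optimal plan is a nearest integer vector to its scenario, so it lies within $\rho$ of an extreme point. The restricted algorithm returns the same exact value after generating at most $(q+1)(2\rho+1)^q$ plans, whatever the budget.

## 5 Conclusion

With integer constraint matrices and MIP recourse that is bounded below, the extreme point reduction remains exact once each extreme point is replaced by a neighborhood of radius $3q(q+1)N^2\Delta^2$. The quadratic dependence on $\Delta$ cannot be improved. For integer costs, quasiconvexity itself holds after taking the worst case over a fixed polytope.

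These results are informative when the uncertainty set is large relative to the matrix coefficients, as with counts of staff or vehicles. They give no reduction for binary uncertainty sets. We have not determined the best dependence of $\rho$ on $N$ and $q$, or the smallest possible size of $\mathbb K$. Sharper radii for specific recourse structures would make the restriction more useful in computation.
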